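# Dimensional Collapse under the Exact Dynamics of Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning often produces embeddings that occupy only part of the available space. Jing, Vincent, LeCun and Tian proved such a collapse for one linear layer trained with InfoNCE, assuming that the matrix $X$ driving the dynamics stays fixed. In actual training, $X$ moves with the softmax weights. We remove this assumption. For every finite dataset, all but finitely many augmentation amplitudes, and every invertible initialization, the loss tends to its infimum and $X$ tends to a matrix $X_*$ given by a maximum-entropy problem. Exactly $\operatorname{rank}X_*$ singular values vanish exponentially, and their exponents are the negative eigenvalues of $X_*$. The same matrix gives the exact collapse rates of aligned networks of any depth. We also show that on isotropic data with weak augmentation, deep networks started from small random weights collapse to a single dimension.

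## 1 Introduction

Contrastive methods learn by pulling two views of a sample together and pushing different samples apart. Despite the repulsion, the embeddings often concentrate near a proper subspace. This is called dimensional collapse.

Jing et al. (2022) identified two causes in linear encoders. The first is strong augmentation. A single layer evolves by $\dot W=WX$, where $X$ is a weighted data covariance minus a weighted augmentation covariance. Their Theorem 1 says that if $X$ is fixed and has a negative eigenvalue, then $W$ loses rank in the limit. The second cause is implicit regularization. Their Theorems 2 and 3 concern the alignment and singular values of two layers, and from these they argue that depth produces collapse even under weak augmentation.

Both arguments leave out the feedback from $W$ to $X$. When a direction shrinks, the negative pairs that it separated gain weight and may restore it. In fact, $X(t)$ can be negative at all times without any collapse (Section 4.2). The weights can also diverge, so the usual convergence theory for bounded gradient flows does not apply.

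We analyze the same loss with this feedback included. Our results are the following.

- **A bound for moving $X$.** A matrix function of the weights stays close to $tX(t)$, with an explicit error (Theorem 1). For one layer and constant $X$, this contains the collapse theorem of Jing et al.
- **The limit of the true dynamics.** Our main result identifies the limit of $X(t)$ from the data alone. It gives global optimality, the collapsing subspace and the exact rates, for aligned networks of any depth (Theorem 2 and Corollary 1).
- **Collapse caused by depth.** Without assuming alignment, we describe the spectrum once the loss is small, and we prove rank-one collapse from small random weights (Theorems 3 and 4).

## 2 Related Works

**Dimensional Collapse.** The closest work is Jing et al. (2022), whose model we use. Tian (2022) characterized the softmax weights by an entropy-regularized problem. He proved that nondegenerate local optima of normalized deep linear networks have rank one when these weights are fixed, and left adaptive weights to future work. Ziyin et al. (2023) classified the stationary points of a quartic expansion of the loss. Manna et al. (2026) give local, layer-wise descriptions of collapse. These works do not determine the limit of the InfoNCE flow.

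**Convergence of Linear Networks.** The conservation law between layers is due to Arora et al. (2018) and Du et al. (2018). Chizat and Bach (2018) prove global optimality for wide homogeneous models, provided that the flow converges. Bah et al. (2022) treat the square loss. Zhang and Peyré (2026) treat two layers under a Polyak–Łojasiewicz condition on the end-to-end loss. InfoNCE fails that condition unless $W=0$ is optimal. Factorized flows are mirror flows when the measurements commute (Gunasekar et al., 2017; Li et al., 2022). Our Theorem 1 is an approximate version that needs no commutation.

**Implicit Regularization.** Arora et al. (2019) derived the singular value dynamics of deep factorizations, and Ji and Telgarsky (2019) proved alignment for scalar outputs. Li et al. (2021) showed that small initializations leave the origin along rank-one paths. Section 5 uses that idea and the margin argument of Lyu and Li (2020). Garrod et al. (2026) establish a related contrast between shallow and deep classifiers under a special spectral initialization.

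## 3 Dimensional Collapse in Linear Encoders

Fix $N\ge2$ samples $x_i\in\mathbb R^d$ and augmentation vectors $e_i\in\mathbb R^d$. The second views are $x_i'=x_i+\sqrt\kappa\,e_i$, where $\kappa\ge0$ is the *amplitude*. The encoder is $W=W_L\cdots W_1$ with $W_l\in\mathbb R^{d\times d}$, and $M=W^TW$. Matrix norms and inner products are Frobenius.

For an ordered pair $p=(i,j)$ with $i\ne j$, put
$$a_p=x_i-x_j,\qquad b_p=x_i'-x_i,\qquad A_p=a_pa_p^T-b_pb_p^T,\qquad m_p=\tfrac12\langle A_p,M\rangle,$$
and set $m_{ii}=0$. The InfoNCE loss of Jing et al. and its softmax weights are
$$f(M)=\sum_i\log\sum_je^{-m_{ij}},\qquad \alpha_{ij}=\frac{e^{-m_{ij}}}{\sum_ke^{-m_{ik}}}.$$
For a row-stochastic matrix $\beta$, write $X[\beta]=\sum_p\beta_pA_p$. Their matrix $\hat\Sigma_0-\hat\Sigma_1$ is $X=X[\alpha]=-2\nabla f(M)$.

We train $\theta=(W_1,\dots,W_L)$ by gradient flow:
$$\dot W_l=W_{>l}^T\,WX\,W_{<l}^T.\tag{1}$$
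Here $W_{>l}$ and $W_{<l}$ are the products of the layers above and below layer $l$. Write $F(t)=f(M(t))$ and $\rho=\|\theta\|$. Since $\dot F=-\|\dot\theta\|^2$ and $F\ge0$, the flow exists for all $t\geq0$. It conserves $C_l=W_{l+1}^TW_{l+1}-W_lW_l^T$, and it satisfies
$$\tfrac{d}{dt}(W_1^TW_1)=MX+XM,\qquad \rho\dot\rho=L\langle X,M\rangle.\tag{2}$$

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $W$. The $k$-th eigenvalue of the embedding covariance is $O(\sigma_k^2)$, and it is comparable to $\sigma_k^2$ when the data covariance is nonsingular. We therefore measure collapse through the $\sigma_k$.

## 4 Collapse Driven by Strong Augmentation

### 4.1 Aligned Linear Model

Call an initialization *aligned* if every layer is invertible and every $C_l$ is a multiple of the identity. **For one layer, this only means that $W(0)$ is invertible.** For several layers, it includes invertible balanced weights and orthogonal layers with arbitrary nonzero gains. Adjacent layers then share singular vectors, as assumed in Theorem 3 of Jing et al.

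The offsets $\delta_l=(\|W_l\|^2-\min_k\|W_k\|^2)/d$ are constant in time. Define
$$P=W_1^TW_1-\delta_1I,\qquad \pi(y)=\prod_{l=1}^L(y+\delta_l),\qquad \psi(y)=\int_1^y\frac{du}{2\pi(u)}.$$
For one layer, $\psi(P)=\frac12\log M$.

**Lemma 1.** *From an aligned initialization, $P\succ0$ and $M=\pi(P)$ at all times, and*
$$\dot P=\pi(P)X+X\pi(P).\tag{3}$$

The proof is in Appendix B.1.

### 4.2 Gradient Flow Dynamics

We first control (3) when $X$ moves arbitrarily.

**Theorem 1 (Weights track $X$).** *Let $X(t)$ be any $C^1$ path of symmetric matrices, and let $P\succ0$ solve (3) on $[0,T]$. Then*
$$\|\psi(P(T))-TX(T)\|\le\|\psi(P(0))\|+\int_0^Tt\,\|\dot X(t)\|\,dt.$$

The proof is in Appendix B.2. For one layer and constant $X$, it gives $\log\sigma_k=t\lambda_k(X)+O(1)$, which implies Theorem 1 of Jing et al. That special case is the classical exponential metric increasing property (Bhatia, 2003).

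Once $X$ moves, its sign does not decide collapse. Take $d=L=1$ and $N=2$, with $A_{12}=1$ and $A_{21}=-\frac12$. Then $f(M)=\log(1+e^{-M/2})+\log(1+e^{M/4})$ has a positive minimizer. A flow started above it converges to it, although $X(t)<0$ for all $t$.

The relevant matrix comes from a convex problem. Let $H(\beta)=-\sum_{i,j}\beta_{ij}\log\beta_{ij}$, and define
$$\alpha_*=\arg\max\{H(\beta):\ \beta\text{ row-stochastic},\ X[\beta]\preceq0\},\qquad X_*=X[\alpha_*].\tag{4}$$
The feasible set is compact and convex and contains the identity, so the maximizer exists and is unique. Let $0\ge\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $X_*$.

**Theorem 2 (Limit of the exact dynamics).** *For every dataset $(x_i,e_i)_{i\le N}$ there is a finite set $\mathcal E\subset(0,\infty)$ with the following property. For every $\kappa\notin\mathcal E$, every depth $L\ge1$ and every aligned initialization, as $t\to\infty$:*

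1. *The loss tends to its infimum $f_*=\inf_{M\succeq0}f(M)=H(\alpha_*)$, with*
$$F(t)-f_*=O\big(t^{-1}(\log t)^{-2+1/L}\big).$$
2. *$\alpha(t)\to\alpha_*$, $X(t)\to X_*$, and $\|W(t)\|=O(\sqrt{\log t})$.*
3. *The weights satisfy*
$$\frac{\psi(P(t))}{t}=X_*+O\big((\log t)^{-1/2}\big).$$

The proof is in Appendix B.3. It does not assume that the trajectory is bounded or that a minimizer exists. Its main step is a gradient inequality that remains valid at infinity (Lemma 3). This forces $X$ to move slowly enough for Theorem 1 to be effective. A positive eigenvalue of $X$ would then make the weights grow faster than they can, which rules out every suboptimal limit.

Let $q\ge1$ be the number of zero offsets, and let $\omega$ be the product of the nonzero ones. One layer has $q=\omega=1$. Balanced weights have $q=L$ and $\omega=1$.

**Corollary 1 (Exact collapse rates).** *In the setting of Theorem 2:*

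- *If $q=1$, then $t^{-1}\log\sigma_k(t)\to\omega\lambda_k$ for every $k$.*
- *If $q\ge2$, then for every $k$,*
$$t^{q/(2q-2)}\sigma_k(t)\to\sqrt\omega\,\big(2\omega(q-1)|\lambda_k|\big)^{-q/(2q-2)},$$
*where the limit is $+\infty$ if $\lambda_k=0$.*

*Thus exactly $\operatorname{rank}X_*$ singular values vanish at these rates. The span of their right singular vectors converges to the range of $X_*$.*

The collapsing subspace is therefore independent of depth and initialization, while the speed is not. One layer gives $e^{\lambda_kt+o(t)}$, and two balanced layers give $(1+o(1))/(2|\lambda_k|t)$.

There is also a sufficient condition stated on the data. Suppose $f_*>0$ and some direction $v$ has $|v^Tb_p|>|v^Ta_p|$ for all $p$. Then $\alpha_*\ne I$, so $v^TX_*v<0$ and collapse occurs. If instead $f_*=0$, then $X_*=0$. We turn to that case next.

## 5 Collapse Driven by Implicit Regularization

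### 5.1 Weight Alignment

In this section the initialization need not be aligned. Write $W_l=U_lS_lV_l^T$ with decreasing singular values.

**Theorem 3 (Singular values split into two groups).** *Let $L\ge2$, and let the data, amplitude and initialization be arbitrary. Suppose $F(t_0)<\log2$ for some $t_0$. Then $F\to0$, and there is $r\in\{1,\dots,d\}$ such that*
$$\sigma_k(t)\asymp\sqrt{\log t}\quad(k\le r),\qquad \sigma_k(t)=O(1)\quad(k>r).$$
*If exactly one of $k,k'$ is at most $r$, then $(V_{l+1}^TU_l)_{kk'}=O((\log t)^{-1/L})$.*

The proof is in Appendix B.4. In the setting of Theorem 2, the hypothesis holds whenever $f_*=0$.

Theorem 2 of Jing et al. asserts full alignment, $V_2^TU_1\to I$, when $X(t)\succ0$ and the limiting singular values are distinct. The weights diverge in that setting, so we read these limits in $[0,\infty]$. Under this reading, alignment can fail inside the bounded block.

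**Proposition 1.** *There is a trajectory with $L=2$, $d=3$ and $\kappa=0$ along which $X\succ0$, $W\ne0$, and the singular values of each layer have distinct limits in $[0,\infty]$, but $V_2^TU_1$ does not tend to $I$, even up to signs.*

The proof is in Appendix B.5.

### 5.2 Small Initialization

Theorem 3 allows $r=d$. We now show that small initialization gives $r=1$ on isotropic data.

**Theorem 4 (Rank-one collapse).** *Let $L,d\ge2$. Suppose the $x_i$ are distinct and $\sum_pa_pa_p^T$ is a multiple of the identity. For almost every $G=(G_1,\dots,G_L)$ there are $\xi_0\in(0,1)$ and $K$ with the following property. If $W_l(0)=\xi G_l$, where $0<\xi\le\xi_0$ and $\kappa\log(1/\xi)\le\xi_0$, then*
$$F(t)\to0,\qquad \sigma_1(t)\asymp\sqrt{\log t},\qquad \sup_{t\ge0}\sigma_2(t)\le K\xi^L.$$

The proof is in Appendix B.6. All singular values but one remain at most of their initial order forever. Depth is necessary for this effect.

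**Proposition 2.** *Suppose a finite group of orthogonal matrices acts irreducibly on $\mathbb R^d$ and permutes the pairs $(x_i,e_i)$. If $L=1$ and $W(0)$ is invertible, then $\det M/(\operatorname{tr}M)^d$ is nondecreasing. Hence $\sigma_1/\sigma_d$ is bounded, uniformly in time and in the initialization scale.*

The proof is in Appendix B.7. The vertices of a centered regular simplex, with $e_i=x_i$, satisfy the hypotheses of both results. On these data, one layer keeps all $d$ dimensions and two layers keep only one.

## 6 Conclusions

Collapse under strong augmentation is governed by the maximum-entropy matrix $X_*$. Under weak augmentation, depth and small initialization can reduce the embedding to a line.

Like the theory of Jing et al., our results concern gradient flow for linear encoders without output normalization. We do not know whether the finite set $\mathcal E$ can be removed from Theorem 2, or whether Theorem 4 extends to generic anisotropic data. Corollary 1 also allows directions in $\ker X_*$ to vanish at slower rates.

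## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.
- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 2022.
- R. Bhatia. On the exponential metric increasing property. *Linear Algebra Appl.*, 2003.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
- C. Garrod, J. Keating, C. Thrampoulidis. The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087, 2026.
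- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
- Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.
- L. Jing, P. Vincent, Y. LeCun, Y. Tian. Understanding dimensional collapse in contrastive self-supervised learning. ICLR, 2022.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Programming*, 2019.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
- Z. Li, T. Wang, J. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.
- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.
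- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- S. Manna, P. Mandal, U. Pal, S. Bhattacharya. On the role of the projector in contrastive self-supervised learning. arXiv:2609.26334, 2026.
- Y. Tian. Understanding deep contrastive learning via coordinate-wise optimization. NeurIPS, 2022.
- S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
- L. Ziyin, E. Lubana, M. Ueda, H. Tanaka. What shapes the loss landscape of self-supervised learning? ICLR, 2023.

## A Useful Lemmas

The letter $K$ denotes positive constants that may change from line to line. We use the following standard facts.

- **Łojasiewicz (1963).** If $\phi$ is real analytic near $z_0$, then $|\phi(z)-\phi(z_0)|\le K\|\nabla\phi(z)\|^{1+\eta}$ near $z_0$, for some $\eta>0$. Consequently, analytic gradient flows on a sphere converge.
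- **Stratification (Bochnak et al., 1998).** A semialgebraic set is a finite union of connected smooth manifolds.
- **Saddle avoidance (Lee et al., 2019).** For a diffeomorphism of a manifold, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set.
- **Daleckii–Krein formula.** In an eigenbasis of $P$ with eigenvalues $y_i$, we have $(\frac d{dt}\phi(P))_{ij}=\phi[y_i,y_j]\dot P_{ij}$, where $\phi[\cdot,\cdot]$ is the divided difference.
- **Horn's inequality.** The product of the $k$ largest singular values is submultiplicative.

For a set $T'$ of pairs, let $Z(T')=\operatorname{span}\{a_p,b_p:p\in T'\}$. Define $\mathcal E$ as the set of $\kappa$ for which there are sets of pairs $T\neq\emptyset$ and $T'$, a $d\times d$ matrix $U$ vanishing on $Z(T')$, and weights $\mu_p>0$, such that
$$|Ua_p|=|Ub_p|>0\ \ (p\in T),\qquad \sum_{p\in T}\mu_p\langle UA_p,\Delta\rangle=0\ \text{ for all }\Delta\text{ vanishing on }Z(T').\tag{5}$$

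**Lemma 2.** *The set $\mathcal E$ is finite and does not contain $0$. Let $\kappa\notin\mathcal E$. Suppose $U$ vanishes on $Z(T')$, and that $|Ua_p|\ge|Ub_p|$ and $Ua_p\ne0$ for all $p\in T$. Then some $B$ vanishing on $Z(T')$ satisfies $\langle UA_p,UB\rangle>0$ for all $p\in T$.*

*Proof.* At $\kappa=0$ every $b_p$ is zero, so (5) fails. For $\kappa>0$, the space $Z(T')$ does not depend on $\kappa$. Fix $T$ and $T'$. The solutions $(\kappa,U,\mu)$ form a semialgebraic set. Along a smooth path in it, differentiating $|Ua_p|^2=|Ub_p|^2$ gives
$$2\langle UA_p,U'\rangle=(\kappa'/\kappa)|Ub_p|^2.$$
Multiply by $\mu_p$ and sum. The left side becomes zero because $U'$ vanishes on $Z(T')$. Hence $\kappa'=0$. By stratification, $\kappa$ takes finitely many values, and there are finitely many choices of $T,T'$.

For the second claim, suppose that no $\Delta$ vanishing on $Z(T')$ makes every $\langle UA_p,\Delta\rangle$ positive. Gordan's alternative gives weights $\mu_p\ge0$, not all zero, satisfying the second condition in (5). Taking $\Delta=U$ shows that $|Ua_p|=|Ub_p|>0$ on their support. Thus $\kappa\in\mathcal E$, a contradiction. So such a $\Delta$ exists. Take $B=U^+\Delta$, with $U^+$ the pseudoinverse, and note that $\langle UA_p,UU^+\Delta\rangle=\langle UA_p,\Delta\rangle$. ∎

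Put $\nu=1-\frac1{2L}$. For $M\succeq0$, define
$$g=\|M^\nu X\|,\qquad n_p=|M^{1/2}a_p|+|M^{1/2}b_p|.$$

**Lemma 3 (Gradient inequality at infinity).** *Let $\kappa\notin\mathcal E$.*

*(a) On each sublevel set of $f$, we have $\sum_p\alpha_pn_p\le K(1+g)$.*

*(b) For each $c\ge0$ there is $K>1$ such that $g\ge K^{-1}\varepsilon\log^\nu(1/\varepsilon)$ whenever $\varepsilon:=f(M)-c\in(0,1/K)$.*

*Proof.* **Step 1: divergent pairs.** Consider any sequence of matrices $M\succeq0$ with bounded loss. We omit the sequence index and write $W=M^{1/2}$.

After passing to a subsequence, the pairs split into sets $T_1,\dots,T_J,S$ as follows. On $S$, the $n_p$ are bounded. Within each $T_j$, they are comparable and tend to infinity. Each group is negligible compared with the previous one. We claim that
$$\alpha_pn_p^{2\nu}=O(g)\qquad(p\notin S).\tag{6}$$

Let $Z_j=Z(T_j\cup\dots\cup T_J\cup S)$ and $Z_{J+1}=Z(S)$, with orthogonal projectors $\Pi_j$. For $j\le J$ put $r_j=\|W\Pi_j\|$, so that $r_j\asymp n_p$ on $T_j$. Along a further subsequence, $W\Pi_j/r_j$ converges to a matrix $\bar U_j$ vanishing on $Z_{j+1}$.

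For $p\in T_j$, the vectors $\bar U_ja_p$ and $\bar U_jb_p$ are not both zero. Also $m_p\ge-f(M)$ is bounded below, so $|\bar U_ja_p|\ge|\bar U_jb_p|$. Lemma 2 therefore supplies a matrix $B_j$ vanishing on $Z_{j+1}$. Set $\Delta=W\Pi_jB_j$.

For unit $v$, Jensen's inequality gives $|M^{1/(2L)}v|\le|Wv|^{1/L}$. Hence
$$\sum_p\alpha_p\langle WA_p,\Delta\rangle=\langle M^\nu X,\,M^{1/(2L)}\Pi_jB_j\rangle\le Kg\,r_j^{1/L}.$$
We prove (6) by induction on $j$, considering three kinds of terms on the left.

- Pairs in later groups or in $S$ contribute exactly zero.
- A pair in $T_j$ contributes $\alpha_pr_j^2(\langle\bar U_jA_p,\bar U_jB_j\rangle+o(1))\ge\alpha_pr_j^2/K$.
- A pair in $T_i$ with $i<j$ contributes at most $K\alpha_pr_ir_j\le Kg\,r_i^{1/L-1}r_j\le Kg\,r_j^{1/L}$ in absolute value, by the induction hypothesis.

Thus $\alpha_pr_j^{2-1/L}=O(g)$ on $T_j$, which proves (6). Since $2\nu\ge1$, no sequence can have $\sum_p\alpha_pn_p/(1+g)\to\infty$. This proves (a).

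**Step 2: removing the divergent pairs.** If (b) fails, there is a sequence with $\varepsilon\to0$ and
$$\bar g:=\max(g,\varepsilon)=o\big(\varepsilon\log^\nu(1/\varepsilon)\big).$$
Apply Step 1 to it. Bounded loss gives $\alpha_p\asymp e^{-m_p}\ge e^{-n_p^2/2}$. For $p\notin S$, (6) gives $\alpha_p=O(\sqrt\varepsilon)$, so eventually $n_p^2\ge\frac12\log(1/\varepsilon)$. Using (6) again, we obtain $e^{-m_p}=o(\varepsilon)$.

Let $f_S$ be the loss with the terms $e^{-m_p}$, $p\notin S$, deleted, and put $X_S=-2\nabla f_S(M)$. The deletion changes the loss and each remaining softmax weight by $o(\varepsilon)$. Together with (6), this gives
$$f(M)-f_S(M)=o(\varepsilon),\qquad\|W(X-X_S)\|=O(\bar g).\tag{7}$$

**Step 3: the bounded pairs.** Put $\Pi=\Pi_{J+1}$. The matrices $M_S=\Pi M\Pi$ are bounded, $f_S(M)=f_S(M_S)$, and $X_S=X_S\Pi=-2\nabla f_S(M_S)$.

Let $v$ be a unit eigenvector of $M_S$ with eigenvalue $\mu>0$. Then $\Pi v=v$, $|Wv|^2=\mu$ and $X_SMv=\mu X_Sv$. Therefore
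$$\mu|X_Sv|\le|XMv|+|(X-X_S)Mv|\le g\mu^{1/(2L)}+K\bar g\mu^{1/2}.$$
Since $\mu$ is bounded, it follows that $\|M_S^\nu X_S\|=O(\bar g)$.

Along a subsequence, $R=M_S^{1/(2L)}$ converges. The function $\phi(R)=f_S(R^{2L})$ is analytic on symmetric matrices, and by (7) it equals $c$ at the limit. Its gradient is
$$\nabla\phi(R)=-\tfrac12\sum_{k=0}^{2L-1}R^kX_SR^{2L-1-k}.$$
Comparing entries in an eigenbasis of $R$ gives $\|\nabla\phi(R)\|\le K\|R^{2L-1}X_S\|=O(\bar g)$. The Łojasiewicz inequality now yields
$$f_S(M)-c=O(\bar g^{1+\eta})=o(\varepsilon).$$
With (7), this says $\varepsilon=o(\varepsilon)$, a contradiction. ∎

The next lemma adapts the argument of Lyu and Li (2020).

**Lemma 4 (Margin growth).** *Suppose $F(t_0)<\log2$. Put $h=-\log(e^F-1)$ and $\gamma=h(t_0)/\rho(t_0)^{2L}>0$. For $t\ge t_0$,*
$$\dot\rho>0,\qquad\|X\|\le K_0\,\rho^{1-2L}\dot\rho,\tag{8}$$
*with $K_0=\max_p\|A_p\|/(2L\gamma)$. Moreover, $\rho^{2L}\asymp\log t$ and $F\asymp t^{-1}(\log t)^{-2+1/L}$.*

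In particular, the loss rate in Theorem 2 is sharp whenever $f_*=0$.

*Proof.* Since $\log(1+e^{-m_p})\le F$, every $m_p\ge h>0$. The sum $\bar\alpha=\sum_p\alpha_p=\sum_i(1-\alpha_{ii})$ satisfies $1-e^{-F}\le\bar\alpha\le F$. By (2),
$$\rho\dot\rho=2L\sum_p\alpha_pm_p\ge2Lh\bar\alpha,\qquad \dot h=\frac{\|\dot\theta\|^2}{1-e^{-F}}\ge\frac{\dot\rho^2}{\bar\alpha}\ge2Lh\frac{\dot\rho}{\rho}.$$
So $h\ge\gamma\rho^{2L}$, and (8) follows from $\|X\|\le\bar\alpha\max_p\|A_p\|$.

We also have $h\le m_p\le K\rho^{2L}$ and $\|\dot\theta\|\le K\rho^{2L-1}\bar\alpha$. Since $\bar\alpha\asymp F\asymp e^{-h}$, these bounds give $\frac d{dt}e^h\asymp h^{2-1/L}$. Hence $e^h\asymp t(\log t)^{2-1/L}$. ∎

Let $s_1\ge\dots\ge s_d$ be the singular values of $W_1$, and let $\Gamma=\max_l\|C_l\|$. By Weyl's inequality, the $k$-th squared singular value of every layer is within $L\Gamma$ of $s_k^2$.

**Lemma 5 (Small singular values).** *Let $L\ge2$. Then*
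$$\|M-(W_1^TW_1)^L\|\le K\Gamma\rho^{2L-2}.\tag{9}$$
*On any time interval where (8) holds, almost everywhere,*
$$|ds_k/d\rho|\le K(s_k^3\rho^{-3}+\Gamma\rho^{-2}).\tag{10}$$
*Suppose the interval starts with $\rho=\rho_0$, $s_2\le\eta\rho_0$ and $\Gamma\le\eta^2\rho_0^2$. If $\eta$ is small enough, then $s_2<2\eta\rho_0$ throughout. The constants and the threshold for $\eta$ depend only on $d$, $L$ and $K_0$.*

*Proof.* Put $E_l=W_{>l}^TW_{>l}-(W_lW_l^T)^{L-l}$. Then $E_L=0$ and
$$E_l=(W_lW_l^T+C_l)^{L-l}-(W_lW_l^T)^{L-l}+W_{l+1}^TE_{l+1}W_{l+1}.$$
Downward induction gives $\|E_1\|\le K\Gamma\rho^{2L-4}$, which implies (9).

Next, $\dot W_1=((W_1W_1^T)^{L-1}+E_1)W_1X$. Almost everywhere, $\dot s_k=u_k^T\dot W_1v_k$ for a corresponding pair of singular vectors. Hence
$$|\dot s_k|\le\|X\|\big(s_k^{2L-1}+K\Gamma\rho^{2L-3}\big).$$
With (8) and $s_k\le\rho$, this proves (10).

While $s_2\le2\eta\rho_0$, integrating (10) bounds its total increase by $K(4\eta^3+\eta^2)\rho_0$. For small $\eta$, this is less than $\eta\rho_0$. ∎

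For the last lemma, take the data of Theorem 4 and $\kappa=0$. Then $X\succ0$ everywhere, and $X=\lambda_0I$ at $M=0$ for some $\lambda_0>0$. For unit vectors $v$, consider
$$\frac{dv}{ds}=\Phi(s,v):=\frac{(I-vv^T)Xv}{s\,v^TXv},\qquad X\text{ evaluated at }M=s^{2L}vv^T.\tag{11}$$
The numerator is analytic and vanishes at $s=0$, so $\Phi$ is smooth on $[0,\infty)\times S^{d-1}$. Call $v_0$ *good* if the solution with $v(0)=v_0$ has $f(s^{2L}v(s)v(s)^T)<\log2$ for some $s$.

**Lemma 6 (Rank-one paths separate the data).** *Almost every $v_0$ is good.*

*Proof.* The map $(s,v_0)\mapsto w=s^Lv(s)$ is a diffeomorphism from $(0,\infty)\times S^{d-1}$ onto $\mathbb R^d\setminus\{0\}$. Let $\mathcal B$ be the union of the curves whose $v_0$ is not good. It suffices to show that $\mathcal B$ is null in the unit ball.

These curves are traced by the flow
$$\frac{dw}{d\tau}=Y(w):=(I+(L-1)vv^T)Xw,\qquad v=w/|w|.$$
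Since $Xw=-\nabla_wf(ww^T)$, the loss decreases at rate at least $|Y|^2/L$. As $f\le N\log N$, we get $\int_0^\infty|Y|^2d\tau\le K$. Thus $|w(\tau)|\le|w(0)|+K\sqrt\tau$ uniformly, and $|w(\tau)|^2=o(\tau)$ on each orbit.

Put $\chi=w^TXw=\sum_p\alpha_p(w^Ta_p)^2$. Then $\frac d{d\tau}|w|^2=2L\chi$, so $\int_0^\tau\chi=o(\tau)$. We have
$$\nabla_w\alpha_{ij}=\alpha_{ij}\Big(-(w^Ta_{ij})a_{ij}+\sum_{k\ne i}\alpha_{ik}(w^Ta_{ik})a_{ik}\Big).$$
By Cauchy–Schwarz, the Jacobian of $w\mapsto Xw$ is therefore $X+O(\chi)$. Differentiating the factor $vv^T$ contributes $(L-1)(d-1)v^TXv\ge0$ to the divergence. Hence $\operatorname{div}Y\ge\operatorname{tr}X-K\chi$.

On $\mathcal B$ we have $\sum_p\alpha_p\ge1-e^{-f}\ge\frac12$, so $\operatorname{tr}X\ge\frac12\min_p|a_p|^2>0$. By Liouville's formula, the Jacobian determinant $J_\tau$ of the flow grows exponentially at every point of $\mathcal B$. But the integral of $J_\tau$ over the unit ball is the volume of its image, which is $O(\tau^{d/2})$. Fatou's lemma applied to $J_\tau/\tau^{d/2}$ completes the proof. ∎

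## B Delayed Proofs

### B.1 Proof of Lemma 1

Taking traces gives $C_l=(\delta_{l+1}-\delta_l)I$. For any polynomial $\phi$,
$$W_l^T\phi(W_lW_l^T)W_l=W_l^TW_l\,\phi(W_l^TW_l).$$
Applying this from the last layer downward gives $M=\pi(P)$. Equation (3) then follows from (2).

The matrices $W_l^TW_l$ and $P+\delta_lI$ have the same spectrum. Some $\delta_l$ is zero, so $P(0)\succ0$. Since $\pi(y)/y$ is a polynomial, $\frac d{dt}\log\det P=2\operatorname{tr}(P^{-1}\pi(P)X)$ is bounded on bounded time intervals. Hence $P$ stays positive definite. ∎

### B.2 Proof of Theorem 1

Put $\Psi=\psi(P)$. At a given time, work in an eigenbasis of $P$. The Daleckii–Krein formula gives $\dot\Psi_{ij}=k_{ij}X_{ij}$, where
$$k_{ij}=\frac{\pi(y_i)+\pi(y_j)}2\int_0^1\frac{du}{\pi(uy_i+(1-u)y_j)}.$$
Clearly $k_{ii}=1$. Since $\pi$ is convex on $[0,\infty)$, the first factor is at least the mean of $\pi$ between $y_i$ and $y_j$. Cauchy–Schwarz then gives $k_{ij}\ge1$.

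Let $D=\Psi-tX$. Because $\Psi$ is diagonal in this basis,
$$\frac12\frac d{dt}\|D\|^2=-t\sum_{i,j}(k_{ij}-1)X_{ij}^2-t\langle D,\dot X\rangle\le t\|D\|\|\dot X\|.$$
Integrating proves the theorem. ∎

### B.3 Proof of Theorem 2 and Corollary 1

**Decay of the loss.** Convexity, $\pi(0)=0$ and $\pi(y)\ge y^L$ give
$$\pi[y_i,y_j]\ge\pi(y_i)/y_i\ge\pi(y_i)^{1-1/L},$$
and likewise with $y_j$ on the right. In an eigenbasis of $P$, it follows that
$$\|\dot\theta\|^2=\tfrac12\langle X,\dot M\rangle=\tfrac12\sum_{i,j}\pi[y_i,y_j]\big(\pi(y_i)+\pi(y_j)\big)X_{ij}^2\ge g^2.\tag{12}$$

Let $c=\lim F(t)$ and $\varepsilon=F-c$. If $\varepsilon$ vanishes at a finite time, the flow is stationary from then on, and (13) and (14) below are trivial. Otherwise, Lemma 3(b) and (12) give, for large $t$,
$$\tfrac d{dt}(1/\varepsilon)\ge K^{-1}\log^{2\nu}(1/\varepsilon).$$
This first yields $1/\varepsilon\ge t/K$. Substituting back, and then using Cauchy–Schwarz, gives
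$$\varepsilon(t)=O\big(t^{-1}\log^{-2\nu}t\big),\qquad\int_T^{2T}\|\dot\theta\|\,dt\le\sqrt{T\varepsilon(T)}=O(\log^{-\nu}T).\tag{13}$$
Summing over dyadic intervals, $\rho=O((\log t)^{1/(2L)})$. Hence $\|W\|=O(\sqrt{\log t})$.

**Slow motion of $X$.** We have $|\dot m_p|\le Kn_p\|\dot W\|$ and $\|\dot W\|\le K\rho^{L-1}\|\dot\theta\|$. Differentiating the softmax, and using Lemma 3(a) with (12), gives
$$\|\dot X\|\le K\sum_p\alpha_p|\dot m_p|\le K\rho^{L-1}\big(\|\dot\theta\|+\|\dot\theta\|^2\big).$$
Since $\frac{L-1}{2L}-\nu=-\frac12$, (13) implies $\int_T^{2T}\|\dot X\|\,dt=O((\log T)^{-1/2})$. Another dyadic sum and Theorem 1 give
$$\psi(P(t))/t-X(t)=O\big((\log t)^{-1/2}\big).\tag{14}$$
For $y\ge1$ we have $\pi(y)\ge y$. The largest eigenvalue of $\psi(P)$ is thus at most $\frac12\log(1+\|P\|)=o(t)$. Therefore
$$\limsup_{t\to\infty}\lambda_{\max}(X(t))\le0.\tag{15}$$

**Identifying the limit.** Let $\mathrm{KL}$ denote relative entropy summed over rows. For any row-stochastic $\beta$, expanding $\log\alpha_{ij}$ gives
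$$f(M)=H(\beta)-\tfrac12\langle X[\beta],M\rangle+\mathrm{KL}(\beta\,\|\,\alpha(M)).\tag{16}$$
With $\beta=\alpha_*$, this yields
$$f(M)\ge H(\alpha_*)+\mathrm{KL}(\alpha_*\,\|\,\alpha(M))\qquad(M\succeq0).\tag{17}$$

Since $\rho^2\ge0$, (2) provides times $t_n\to\infty$ along which $\liminf\langle X,M\rangle\ge0$. Pass to a subsequence with $\alpha(t_n)\to\hat\alpha$. By (15), $\hat\alpha$ is feasible in (4). Taking $\beta=\alpha(t_n)$ in (16), and then using (17), we get
$$c\le H(\hat\alpha)\le H(\alpha_*)\le f_*\le c.$$
Together with (13), this proves part 1. Pinsker's inequality and (17) give $\|\alpha(t)-\alpha_*\|=O(t^{-1/2})$. This completes part 2, and with (14) it proves part 3.

**The corollary.** By part 3 and Weyl's inequality, the ordered eigenvalues of $P$ satisfy $\psi(y_k)/t\to\lambda_k$. Also $\sigma_k^2=\pi(y_k)$. As $y\to0$, we have $\pi(y)\sim\omega y^q$ and
$$\psi(y)\sim\frac{\log y}{2\omega}\quad(q=1),\qquad\psi(y)\sim-\frac{y^{1-q}}{2\omega(q-1)}\quad(q\ge2).$$
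This gives the limits when $\lambda_k<0$.

When $\lambda_k=0$, it gives $\log y_k\ge-o(t)$ for $q=1$, and $y_k^{1-q}=o(t)$ for $q\ge2$. The claims follow from $\omega y_k^q\le\sigma_k^2=O(\log t)$.

Finally, $M$ and $\psi(P)/t$ have the same ordered eigenvectors. The subspace converges because the negative eigenvalues of $X_*$ are separated from zero. ∎

### B.4 Proof of Theorem 3

Lemma 4 gives (8), $F\to0$ and $\rho^{2L}\asymp\log t$. Put $z_k=1/(1+s_k)$. By (10) and $s_k\le\rho$, we have $|dz_k/d\rho|\le K\rho^{-2}$. So $z_k$ converges, and it stays within $K/\rho$ of its limit.

If the limit is zero, then $s_k\asymp\rho$. Otherwise $s_k$ is bounded. Let $r$ count the first kind. Then $r\ge1$, because $\rho^2=L\|W_1\|^2+O(1)$.

For $k\le r$, (9) gives $\sigma_k\asymp\rho^L\asymp\sqrt{\log t}$. If $r<d$, Horn's inequality gives $\sigma_1\cdots\sigma_{r+1}\le K\rho^{rL}$, so $\sigma_{r+1}=O(1)$.

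The matrix $\mathcal A=V_{l+1}^TU_l$ satisfies $S_{l+1}^2\mathcal A-\mathcal AS_l^2=V_{l+1}^TC_lU_l$. Its entries across the two groups are therefore $O(\rho^{-2})$. ∎

### B.5 Proof of Proposition 1

Take points that affinely span $\mathbb R^3$ and have distinct first coordinates. With $\kappa=0$, we always have $X\succ0$. Choose $2\times2$ matrices $B_1,B_2$ such that $B_1B_1^T$ and $B_2^TB_2$ do not commute. Set $W_l(0)=\operatorname{diag}(u,B_l)$ with $u$ large. The constants below are independent of $u$.

Initially, every $m_p\ge u^4/K$. So Lemma 4 applies at $t_0=0$ with $\gamma\ge1/K$. In particular $W\ne0$ at all times, and (8) gives $\int_0^\infty\rho\|X\|\,dt\le K/u$.

Put $Q_1=W_1W_1^T$, $Q_2=W_2^TW_2$ and $R_l=(I+Q_l)^{-1}$. The difference $Q_2-Q_1=C_1$ is independent of $u$ and $t$, so $R_lQ_2$ and $R_lW_1$ are uniformly bounded. From
$$\dot Q_1=\dot Q_2=Q_2W_1XW_1^T+W_1XW_1^TQ_2$$
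we obtain $\|\dot R_l\|=\|R_l\dot Q_lR_l\|\le K\rho\|X\|$. Hence $R_1$ and $R_2$ converge, to limits within $O(1/u)$ of
$$\operatorname{diag}\big(0,(I+B_1B_1^T)^{-1}\big)\quad\text{and}\quad\operatorname{diag}\big(0,(I+B_2^TB_2)^{-1}\big).$$

These two matrices have simple spectra and do not commute. For large $u$, the same holds for the limits. The singular values of each layer thus have distinct limits in $[0,\infty]$. Full alignment up to signs would force $R_1R_2-R_2R_1\to0$, which is false. ∎

### B.6 Proof of Theorem 4

**Leaving the origin.** As $(\xi,\kappa)\to0$, the rescaled path $\theta(\xi^{2-2L}t)/\xi$ converges to the gradient ascent $\bar\theta$ of $E=\frac{\lambda_0}2\|W\|^2$ started at $G$. The convergence is uniform on compact intervals of existence of $\bar\theta$.

The function $E$ is homogeneous of degree $2L$. In the time $d\tau=\|\bar\theta\|^{2L-2}dt$, the direction $\hat\theta=\bar\theta/\|\bar\theta\|$ follows gradient ascent on the sphere, and $\frac d{d\tau}\log\|\bar\theta\|=2LE(\hat\theta)$. If $E(G)>0$, the norm therefore diverges. The direction converges by Łojasiewicz's theorem.

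Since the $C_l$ are conserved, the limiting direction is balanced. It can thus be written $W_l=O_lSO_{l-1}^T$, with orthogonal $O_l$ and a common diagonal $S$. On such points $E=\frac{\lambda_0}2\sum_ks_k^{2L}$.

Suppose the limit has $s_2>0$. The curve $(s_1^2+u,\,s_2^2-u)$ stays on the sphere, and $E$ has positive second derivative along it. The limit is then unstable. By saddle avoidance for the time-one map, this occurs only for a null set of $G$.

For almost every $G$, the limit therefore has rank one. Let $\pm v_0$ be the right singular vector of its first layer. The ascent commutes with $W_1\mapsto W_1O$ for orthogonal $O$, so $\pm v_0$ is uniformly distributed when $G$ is standard Gaussian. By Lemma 6, $v_0$ is good for almost every $G$.

Fix such a $G$. Let $\bar v$ solve (11) from $v_0$, and fix $s_*$ at which its loss is below $\log2$. Until the last paragraph, constants are independent of $\xi$, $\kappa$ and a small number $\eta$. We choose $\eta$ first and then $\xi_0\le\eta$. By the above, there is a time $t_0$ at which $\rho=\rho_0\in[\xi,\eta]$ and
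$$s_2\le\eta\rho_0,\qquad\Gamma\le\eta^2\rho_0^2,\qquad|v-v_0|\le\eta,$$
where $v$ is the top right singular vector of $W_1$. For fixed $\eta$, we also have $\rho=O(\xi)$ on $[0,t_0]$.

**Following the rank-one path.** Write $s=s_1$. Let $t_1$ be the first later time at which $s=s_*$ or $s_2=2\eta\rho_0$. Before $t_1$ the weights are bounded, so $X\succeq I/K$ for small $\kappa$, and $\rho$ increases. Thus $\Gamma\le\eta^2\rho^2$ and $s\asymp\rho$.

Put $\zeta=\eta^2\rho_0^2/s^2=O(\eta^2)$. By (9),
$$W_1^TW_1=s^2\big(vv^T+O(\zeta)\big),\qquad M=s^{2L}\big(vv^T+O(\zeta)\big).$$
Equation (2) now gives $\dot\rho\ge\rho^{2L-1}/K$. Hence $t_1$ is finite and (8) holds on $[t_0,t_1]$. Lemma 5 shows that $s(t_1)=s_*$.

Apply first-order perturbation theory to the simple top eigenpair of $W_1^TW_1$. Using (2), we get
$$\dot s=s^{2L-1}\big(v^TXv+O(\zeta)\big),\qquad\dot v=s^{2L-2}\big((I-vv^T)Xv+O(\zeta)\big).$$
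The matrix $X$ here differs from the one in (11) by $O(\zeta+\kappa)$. Therefore
$$\frac{dv}{ds}=\Phi(s,v)+O\Big(\frac{\eta^2\rho_0^2}{s^3}+\frac\kappa s\Big).$$
Since $s(t_0)\asymp\rho_0\ge\xi$, the error integrates to $O(\eta^2+\kappa\log(1/\xi))=O(\eta)$. The field $\Phi$ is Lipschitz for $s\le s_*$, so Grönwall's inequality gives $|v(t_1)-\bar v(s_*)|=O(\eta)$.

**Remaining at rank one.** For small $\eta$, it follows that $F(t_1)$ is below $\log2$ by a fixed amount, and $\rho(t_1)\asymp1$. Lemma 4 extends (8) to all of $[t_0,\infty)$, with $K_0$ independent of $\eta$. It also gives $F\to0$ and $\rho^{2L}\asymp\log t$.

Now fix $\eta$ small enough for Lemma 5 on this interval. Then $s_2<2\eta\rho_0$ forever, so the second singular value of every layer is $O(\xi)$. By (9), $\sigma_1\asymp\rho^L$ on $[t_0,\infty)$. Horn's inequality gives $\sigma_1\sigma_2\le K\rho^L\xi^L$, and thus $\sigma_2\le K\xi^L$. On $[0,t_0]$, the same bound follows from $\rho=O(\xi)$. ∎

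### B.7 Proof of Proposition 2

The same quantity serves as a Lyapunov function for shallow classifiers under spectral initialization; see Garrod et al. (2026, Section 4). Here its monotonicity follows from convexity.

Put $\bar m=\operatorname{tr}M/d$. By irreducibility, the group average of $OMO^T$ is $\bar mI$. The function $f$ is convex and invariant under the group, so
$$0\ge f(\bar mI)-f(M)\ge-\tfrac12\langle X,\bar mI-M\rangle.$$
Since $\dot M=MX+XM$, we conclude that
$$\frac d{dt}\log\frac{\det M}{(\operatorname{tr}M)^d}=2\operatorname{tr}X-\frac{2\langle X,M\rangle}{\bar m}\ge0.$$
The ratio is invariant under scaling and is at most $(\sigma_d/\sigma_1)^2$. This gives the bound on $\sigma_1/\sigma_d$. ∎
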